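# SCORE: Sketched Co-Refinement and the Price of a Single Answer in Few-Shot Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free federated reasoning exchanges answers to a few queries instead of model parameters, in the hope that communication will scale with the number of queries. We show that this hope fails in the Gaussian linear model used to analyze such methods, once clients have few demonstrations and their covariance is not known exactly.

Let $L$ identically distributed clients hold $N$ demonstrations each in large dimension $d$. The covariance is unknown and well conditioned, the parameter has norm at most $1$, and the noise level is at most $\sigma$, where $\sigma\ge1$. Each client receives $b_\downarrow$ bits and sends $b_\uparrow$ bits. The server must answer $M$ random queries that everyone knows in advance. For $1\le b_\uparrow\le b_\downarrow\le d$ and $N\le\min\{d,b_\uparrow+b_\downarrow/M\}$, we prove that every interactive protocol has worst-case squared error at least a constant times

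$$\min\Big\{1,\ \frac{d}{LN}\cdot\frac{d}{b_\uparrow+b_\downarrow/M}\cdot\Big(\sigma^2+\frac d{b_\downarrow}\Big)\Big\}.$$

Frozen linear-attention clients attain this rate, for every $L$ if $b_\downarrow\le Mb_\uparrow$ and for $L\ge\sigma^2d^5$ otherwise. In this regime, with equal budgets, answering one query is as hard as learning the whole parameter. The main tool is a second-order inequality for two-party protocols with Gaussian inputs.

## 1 Introduction

In federated reasoning, a server wants answers to its own queries while the relevant demonstrations stay with clients. Fed-ICL (Wang et al., 2025) and FERA (Wang et al., 2026) do this without training. The server circulates tentative answers, clients use them as context, and the server combines the replies. The attraction is that a few answers are much shorter than a model.

The supporting theory does not reach the regime where this saving occurs. FERA's error bound is of order $\sqrt{d/\min\{M,N\}}$ in a $d$-dimensional linear model. It is informative only if the server has more than $d$ queries and every client has more than $d$ demonstrations. At that point the messages are as long as the parameter, and each client could learn alone. The bound also assumes one covariance for pretraining, clients and server. This leaves the basic question open:

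> **When no client can answer alone, can the server get centralized accuracy on a few queries while exchanging much less than a model with each client?**

We answer it in the linear model, with unknown covariance and a noise bound at least as large as the signal bound.

- **One query needs model-size communication.** We prove a lower bound for all interactive protocols, with unrestricted computation (Theorem 1). If $N=o(d)$ and the centralized error tends to zero, matching that error up to a constant takes $\Omega(d)$ bits per client, even for $M=1$. The covariance need only be uncertain by 5%. If it is known to be the identity, one bit per query suffices.
- **A matching protocol.** Sketched Co-Refinement (SCORE) uses frozen linear self-attention clients and $O(\log 2L)$ rounds. It attains the lower bound under the conditions in the abstract (Theorem 2 and Corollary 3).
- **The prompt counts twice.** For one query, constant $\sigma$, $\max\{N,b_\uparrow\}\le b_\downarrow\le d$ and polynomially many identical clients, the optimal loss relative to centralized learning is $(d/b_\downarrow)^2$. A one-bit reply achieves it.
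- **A second-order communication inequality.** For independent Gaussian inputs, a $b$-bit conversation explains only $O(b^2)$ of the variance $n^2$ of a product of two $n$-dimensional inner products. Proposition A.3 extends this to many demonstrations, many queries and unequal budgets.

## 2 Related Work

Classical lower bounds for distributed estimation concern a whole parameter vector and charge only the clients' messages (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). They give a loss of $d/b_\uparrow$ and do not rule out a cheap single answer. Dubey and Huo (2026) find rates for exchanging quantized predictions on public probes. They leave the downlink free and unrestricted multi-round lower bounds open. Products of compression factors appear in upper bounds for bidirectional compression (Philippenko and Dieuleveut, 2020; Condat et al., 2026). Tyurin (2025) proves a downlink lower bound for zero-respecting optimization methods that use random sparsification. Our bound restricts neither the method nor the encoding, and the target can be one number. Cai and Guo (2017) showed that an unknown design covariance can make inference on one functional harder, and Auddy et al. (2026) hide a parameter in a covariance in private vertical regression.

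The first-order case of our two-party inequality is essentially known from Gap-Hamming and correlation estimation (Chakrabarti and Regev, 2012; Hadar et al., 2019). The closest second-order result is by Girish et al. (2023), who bound the level-two Fourier weight of $b$-bit protocols by $O(b^{3/2}\log^3n)$. We need the optimal order $b$, in $L^2$, but only for one family of statistics. We borrow their idea of refining rectangles until low moments are controlled. Our refinement is variational and is related to Austin's (2018) decomposition into concentrated measures. The use of van Trees' inequality (Gill and Levit, 1995) on transcripts follows Barnes et al. (2020). SCORE combines FERA's client steps with dithered quantization, stochastic approximation and one-step debiasing (Zhang and Zhang, 2014).

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, and $\|\cdot\|_4$ for the $L^4$ norm. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

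**Client-side data.** Client $i\le L$ independently holds $N$ i.i.d. demonstrations

$$q^i_j\sim N(0,\Lambda_i),\qquad a^i_j=\theta^\top q^i_j+\epsilon^i_j .$$

The noise is independent centered Gaussian with variance at most $\sigma_i^2$, for a known $\sigma_i\ge1$. The unknowns satisfy $|\theta|\le1$ and $\frac12I\preceq\Lambda_i\preceq2I$. Clients are *identical* if they share one data distribution and one bound $\sigma$.

**Server-side data.** The queries $q_1,\dots,q_M\sim N(0,I_d)$ are independent of each other and of the data. All parties know them. The risk of answers $\hat a_m$ is

$$R_M=\frac1M\sum_{m}\mathbb E(\hat a_m-\theta^\top q_m)^2 .$$

For identical clients with pooled data, the minimax risk is of order $\min\{1,\sigma^2d/(LN)\}$.

**Protocols.** Each client has one link to the server. Over the whole run it receives at most $b_\downarrow$ bits and sends at most $b_\uparrow$ bits. The direction of each successive bit on a link is fixed in advance. The server may serve the links in any adaptive order. A client sees its data, the queries, unlimited shared randomness and its own link. Messages are otherwise arbitrary, so reasoning traces and uncertainty scores are covered. Put

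$$b_M=b_\uparrow+b_\downarrow/M .$$

## 4 Sketched Co-Refinement

### 4.1 Iterative Server–Client Exchange

After isotropic pretraining, a linear self-attention (LSA) model with context $\mathcal C$ answers $q$ by $q^\top\frac1{|\mathcal C|}\sum_{(p,a)\in\mathcal C}pa$, up to a known scalar (Zhang et al., 2024). We absorb that scalar.

**One-bit answers.** To convey a number $A$, draw a shared Cauchy threshold $t$ with scale $\tau$ and density $f_\tau$, and send $\mathbf 1\{A>t\}$. The receiver forms

$$\mathsf Q_\tau(A)=\frac{\mathbf 1\{A>t\}-\mathbf 1\{0>t\}}{f_\tau(t)} .$$

The $b$-bit sketch of a vector $x$ is $\mathsf S_{b,\tau}(x)=\frac1b\sum_{j\le b}p_j\mathsf Q_\tau(p_j^\top x)$, for shared queries $p_j\sim N(0,I)$. Every use takes fresh randomness.

**Server distribution.** To convey $x$ with $|x|\le1$, the server supplies the context $\{(p_j,\mathsf Q_1(p_j^\top x))\}_{j\le b_\downarrow}$. On this context the LSA computes $q\mapsto q^\top\tilde x$, where $\tilde x=\mathsf S_{b_\downarrow,1}(x)$.

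**Local refinement.** The client relabels its own questions with that context. Prompted with both the original and the relabeled demonstrations, its LSA computes $q\mapsto\frac12q^\top h_i(x)$, where

$$h_i(x)=\frac1N\sum_{j\le N}q^i_j\big(a^i_j+\tilde x^\top q^i_j\big).$$

**Client labeling.** The client answers $b_\uparrow$ shared queries with one bit each. The server thereby obtains

$$\hat h_i(x)=\mathsf S_{b_\uparrow,\tau_i}(h_i(x)),\qquad \tau_i^2=\frac dN\Big(\sigma_i^2+\frac d{b_\downarrow}\Big).$$

Its mean is $\Lambda_i(\theta+x)$. Sending *negated* tentative answers therefore makes the reply estimate the remaining error.

### 4.2 Uncertainty-Aware Aggregation and Correction

The uncertainty of client $i$ is $V_i=C_0\tau_i^2d/b_\uparrow$, for a large absolute constant $C_0\ge4$.

> **Algorithm 1 (SCORE).** Start with $\theta_0=0$ and $r_0=1$. In round $k$:
> 1. Select unused clients until their total precision $J_k=\sum 1/V_i$ reaches $1/(4r_k)$, or none remain.
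> 2. Collect $\hat h_i(-\theta_k)$ from them and average with weights $1/(V_iJ_k)$.
> 3. Add $r_kJ_k/4$ times this average to $\theta_k$, and project onto the unit ball to get $\theta_{k+1}$.
> 4. Set $r_{k+1}=r_k(1-r_kJ_k/16)$.
>
> When all clients have been used, call the iterate $\hat\theta$ and answer $q_m^\top\hat\theta$.

If $b_\downarrow>Mb_\uparrow$, the spare downlink can tell clients which question to answer. For identical clients we use the following version.

> **Algorithm 2 (SCORE with correction).** Use a third of the clients to compute $\hat\theta$ by Algorithm 1. For each query $q_m$, reserve two groups of $\lfloor L/(3M)\rfloor$ further clients.
> 1. With the first group, estimate $x_m^\star=\Lambda^{-1}q_m/(2|q_m|)$ by $\hat x_m$. To do so, run Algorithm 1 with the reply at iterate $x$ replaced by $q_m/(2|q_m|)-\varepsilon\hat h_i(\varepsilon x)$, for a fresh random sign $\varepsilon$.
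> 2. Send each client of the second group a sketch of $-\hat\theta$ and a sketch $\tilde x_m$ of $\hat x_m$, each of $\lfloor b_\downarrow/2\rfloor$ bits. It returns the single bit for $\mathsf Q_{\tau'}(\tilde x_m^\top h_i(-\hat\theta))$, where $\tau'^2=\frac{d}{Nb_\downarrow}(\sigma^2+d/b_\downarrow)$.
> 3. Answer $q_m^\top\hat\theta$ plus $2|q_m|$ times the average of these replies.

### 4.3 Theoretical Analysis

Let $d_0$ be a large absolute constant.

**Theorem 1 (lower bound).** *Let $d\ge d_0$, $0\le b_\downarrow\le d$, $b_\uparrow\ge0$ and $L,M,N\ge1$. For every protocol there is an instance with $\|\Lambda_i-I\|\le1/20$ for all $i$ on which*

$$R_M\gtrsim\Big(1+\frac{N(b_M+N)}{d^2}\sum_{i=1}^L\min\Big\{\frac1{\sigma_i^2},\ \frac{b_\downarrow+N+b_\uparrow/N}{d}\Big\}\Big)^{-1}.$$

*If all $\sigma_i$ are equal, the clients in this instance are identical.*

**Theorem 2 (upper bound).** *Let $d\ge d_0$ and $1\le N,b_\uparrow,b_\downarrow\le d$. Both algorithms use $O(\log 2L)$ rounds.*

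*(a) Algorithm 1 satisfies*

$$R_M=\mathbb E|\hat\theta-\theta|^2\lesssim\Big(1+\frac{Nb_\uparrow}{d^2}\sum_{i=1}^L\frac1{\sigma_i^2+d/b_\downarrow}\Big)^{-1}.$$

*(b) If the clients are identical, $b_\downarrow>Mb_\uparrow$ and $L\ge\sigma^2d^5$, then Algorithm 2 satisfies*

$$R_M\lesssim\frac d{LN}\cdot\frac{Md}{b_\downarrow}\Big(\sigma^2+\frac d{b_\downarrow}\Big).$$

**Corollary 3 (minimax rate).** *Let the clients be identical, with $d\ge d_0$, $1\le b_\uparrow\le b_\downarrow\le d$ and $N\le\min\{d,b_M\}$. If $b_\downarrow\le Mb_\uparrow$ or $L\ge\sigma^2d^5$, the minimax risk is*

$$R_M^\star\asymp\min\Big\{1,\ \frac d{LN}\cdot\frac d{b_M}\cdot\Big(\sigma^2+\frac d{b_\downarrow}\Big)\Big\}.$$

This follows from the two theorems, because $b_M+N\le2b_M$ and $b_\downarrow+N+b_\uparrow/N\le4b_\downarrow$. The results have four implications.

First, with equal budgets $b_\uparrow=b_\downarrow=b$ and $N\le b\le d$, the rate does not depend on $M$. It is achieved by an algorithm that ignores the queries and learns all of $\theta$.

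Second, the obstacle is the unknown covariance. If every $\Lambda_i=I$ and $N\le d$, one bit per query and no downlink give risk $O(d/(N\sum_i\sigma_i^{-2}))$; see Appendix A.4.

Third, iteration helps polynomially. Take $\sigma=1$ and $N=\sqrt b$. Without a downlink, Theorem 1 gives risk $\gtrsim\min\{1,d^3/(Lb^2)\}$. With $b$ bits each way, Algorithm 1 has risk $\lesssim d^3/(Lb^{5/2})$.

Fourth, when $b_\uparrow\le b_\downarrow\le Mb_\uparrow$ and $N\le b_M$, Theorems 1 and 2(a) also match for unequal $\sigma_i$. Weights proportional to $1/(\sigma_i^2+d/b_\downarrow)$ are then rate-optimal. The added term is the uncertainty created by the server's own short prompt.

**Why the lower bound holds.** We change $\theta$ and $\Lambda$ together so that $\Lambda\theta$ stays fixed. Evidence about one answer then lies only in a bilinear form $w^\top\hat\Lambda u$ of the client's empirical covariance. Here $u$ is a hidden part of $\theta$, and $w$ is a hidden part of $\Lambda^{-1}q$. The server may learn both from other clients, but it must explain both over one short link. We show that no protocol avoids paying for each.

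## 5 Conclusion

In the few-shot linear model with unknown covariance, a single answer of centralized quality costs as many bits per client as the model has parameters. Corollary 3 gives the optimal trade-off below that threshold, and frozen in-context learners attain it.

Some cases remain open. Our bounds need not match when $N>b_M$ or $b_\uparrow>b_\downarrow$. When $b_\downarrow>Mb_\uparrow$, the matching protocol needs polynomially many identical clients. We do not treat vanishing noise, and our upper bounds concern linear models only.

## Appendix A Proofs for Section 4

### A.1 Preliminaries for the Theoretical Analysis

Let $\gamma$ be standard Gaussian measure. The relative score of a measure $\nu$ is $v=\nabla\log(d\nu/d\gamma)$, and its Fisher information is $I(\nu)=\mathbb E_\nu|v|^2$. Let $T\mu$ be the law of $X/2+(\sqrt3/2)Z$, for independent $X\sim\mu$ and $Z\sim\gamma$. We use two standard Ornstein–Uhlenbeck estimates (Bakry et al., 2014, Chapter 5):

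$$\mathrm{KL}(T\mu\|\gamma)\le\tfrac14\mathrm{KL}(\mu\|\gamma),\qquad I(T\mu)\le\tfrac23\mathrm{KL}(\mu\|\gamma).\tag{1}$$

Call $\nu$ *regular* if $\nu=T\mu$ for a compactly supported $\mu$, and $\mathrm{Var}_\nu F\le2\,\mathbb E_\nu|\nabla F|^2$ for every polynomial $F$.

**Lemma A.1.** *If $\gamma(A)>0$, then $\gamma(\cdot\mid A)$ is a countable mixture of measures $\mu$ with $T\mu$ regular. If $\mu$ is drawn with the mixing weights, then for every integer $t\ge1$,*

$$\Pr\big[I(T\mu)>2\log(1/\gamma(A))+2t\big]\le e^{-t}.$$

*Proof.* **Finding one piece.** Let $0\le f\le1$ and $\int f\,d\gamma>e^{-s}$. We find a probability measure $\mu$ such that $T\mu$ is regular, $I(T\mu)\le2s$, and $c\mu\le f\gamma$ for some $c>0$.

By truncation, assume $f$ is supported in a closed ball. Let $\mu_0$ be the normalization of $f\gamma$. Over probability measures on the ball, maximize

$$\Phi(\mu)=2\,\mathrm{KL}(T\mu\|\gamma)-\mathrm{KL}(\mu\|\mu_0).$$

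The first term is weakly continuous by dominated convergence, and $\mathrm{KL}(\cdot\|\mu_0)$ is lower semicontinuous. So a maximizer $\mu$ exists, and $\Phi(\mu)\ge\Phi(\mu_0)\ge0$. Since $d\mu_0/d\gamma\le e^s$, (1) gives

$$\mathrm{KL}(\mu\|\gamma)\le\mathrm{KL}(\mu\|\mu_0)+s\le\tfrac12\mathrm{KL}(\mu\|\gamma)+s .$$

Hence $\mathrm{KL}(\mu\|\gamma)\le2s$ and $I(T\mu)\le2s$.

Put $h=\log(dT\mu/d\gamma)$ and $\bar h(x)=\mathbb E\,h(x/2+\sqrt3Z/2)$. The function $h$ grows at most quadratically, so $\bar h$ is bounded on the ball. For every $\mu'$ we have $\mathrm{KL}(T\mu'\|\gamma)\ge\int\bar h\,d\mu'$, with equality at $\mu$. Thus $\mu$ also maximizes $2\int\bar h\,d\mu'-\mathrm{KL}(\mu'\|\mu_0)$. It follows that $\mu\propto e^{2\bar h}\mu_0$, so $c\mu\le f\gamma$ for some $c>0$.

Now let $X\sim\mu$ and $Y=X/2+\sqrt3Z/2$. For bounded centered $\varphi$, put $\mu_\pm=(1\pm\varepsilon\varphi)\mu$. As $\varepsilon\to0$,

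$$0\ge\Phi(\mu_+)+\Phi(\mu_-)-2\Phi(\mu)=\varepsilon^2\big(2\,\mathrm{Var}\,\mathbb E[\varphi(X)\mid Y]-\mathrm{Var}\,\varphi(X)\big)+o(\varepsilon^2).$$

So conditional expectation from $X$ to $Y$ has squared norm at most $1/2$ on centered functions. Its adjoint has the same norm. Applying the Gaussian Poincaré inequality conditionally on $X$ gives

$$\mathrm{Var}\,F(Y)\le\tfrac34\mathbb E|\nabla F(Y)|^2+\tfrac12\mathrm{Var}\,F(Y).$$

Therefore $T\mu$ is regular.

**Exhausting $A$.** Start from $f=\mathbf 1_A$. In stage $t=1,2,\dots$, put $s=\log(1/\gamma(A))+t$. Repeatedly subtract a piece $c\mu$ of the kind above, choosing $c$ at least half as large as its supremum. The chosen values of $c$ are summable, so no such piece fits under the limiting remainder. That remainder therefore has mass at most $\gamma(A)e^{-t}$. This gives both the decomposition and the tail bound. ∎

We identify quadratic forms with symmetric operators, and write $\langle P,(A\otimes B)P\rangle=\mathrm{tr}(P^\top APB)$. Expanding the nonnegative numbers $\langle R\pm K,R'\pm K'\rangle$ shows that

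$$-R\preceq K\preceq R,\quad -R'\preceq K'\preceq R'\quad\Longrightarrow\quad|\langle K,K'\rangle|\le\langle R,R'\rangle.\tag{2}$$

**Lemma A.2.** *Let $\nu$ be regular, with covariance $C$, and put $\kappa_2=C-I$. For a block $x$ of coordinates, let $I_x=\mathbb E|v_x|^2$, where $v_x$ is that block of the relative score.*

*(a) We have $\|\kappa_2\|\le1$ and $|\mathbb Ex|^2\le I_x$. The rows of $\kappa_2$ indexed by $x$ have total squared norm at most $2I_x$.*

*(b) Let $x,x'$ be disjoint blocks with means $\mu,\mu'$. Define*

$$K(P)=\mathrm{Var}(x^\top Px')-\mathbb E|Px'|^2-\mathbb E|P^\top x|^2+\|P\|_F^2 .$$

*Then $-R\preceq K\preceq R$, where*

$$R=\mu\mu^\top\otimes\Gamma'+\Gamma\otimes\mu'\mu'^\top+\Gamma\otimes\Gamma'+H .$$

*Here $\Gamma,\Gamma',H$ are positive semidefinite and satisfy*

$$\|\Gamma\|+\|\Gamma'\|\lesssim1,\qquad\|\Gamma\|_F^2+\|H\|_F^2\lesssim I_x,\qquad\|\Gamma'\|_F^2\lesssim I_{x'} .$$

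*Proof.* Let $Y$ be the centered random vector. Integration by parts shows that $\mathbb Ev$ is the mean of $\nu$, and that

$$\mathbb E[Y_jF]-\mathbb E[\partial_jF]=\mathrm{Cov}(v_j,F).$$

Apply this to the following three arrays:

$$F_1=(Y_k),\qquad F_2=(Y_kY_l),\qquad F_3=(Y_kY_lY_r-C_{kl}Y_r-C_{kr}Y_l-C_{lr}Y_k).$$

The left sides are $\kappa_2$ and the cumulant tensors $\kappa_3$ and $\kappa_4$. Repeated use of the Poincaré inequality bounds the operator norms of $\mathrm{Cov}F_1,\mathrm{Cov}F_2,\mathrm{Cov}F_3$ by $2$, $16$ and $288$. Also $|\mathrm{Cov}(v_j,F)|^2\le\|\mathrm{Cov}F\|\,\mathbb Ev_j^2$. This proves (a). It also shows that the entries of $\kappa_3$ and $\kappa_4$ with a specified index in $x$ have total squared norm $O(I_x)$.

For (b), restrict to the two blocks and write $Y=(y,y')$. Put

$$\ell=(P\mu',P^\top\mu),\qquad\tilde P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}.$$

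Then $x^\top Px'$ equals a constant plus $\ell^\top Y+y^\top Py'$. Expanding its variance in cumulants gives

$$K(P)=\ell^\top\kappa_2\ell+2\ell^\top\mathcal AP+\langle P,\mathcal BP\rangle+\tfrac12\mathrm{tr}(\tilde P\kappa_2\tilde P\kappa_2).$$

Here $\mathcal AP=\mathbb E[Y\,y^\top Py']$, and $\mathcal B$ is the $(x,x',x,x')$ block of $\kappa_4$. By the preceding bounds,

$$\|\mathcal A\|\le\sqrt{32},\qquad\|\mathcal A\|_F^2+\|\mathcal B\|_F^2\lesssim\min\{I_x,I_{x'}\}.$$

Set $\tilde\Gamma=(\kappa_2^2)^{1/2}+(\mathcal A\mathcal A^\top)^{1/2}$ and $H=(\mathcal A^\top\mathcal A)^{1/2}+(\mathcal B^2)^{1/2}$. The first three terms of $K(P)$ are together at most $\ell^\top\tilde\Gamma\ell+\langle P,HP\rangle$ in absolute value.

Let $\Gamma,\Gamma'$ be twice the diagonal blocks of $\tilde\Gamma$, so that $\tilde\Gamma\preceq\mathrm{diag}(\Gamma,\Gamma')$. By (2), the last term of $K(P)$ is at most $\mathrm{tr}(P^\top\Gamma P\Gamma')$ in absolute value. This proves $-R\preceq K\preceq R$. The norm bounds follow because corresponding rows of $(\kappa_2^2)^{1/2}$ and $\kappa_2$ have equal norms. ∎

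### A.2 A Second-Order Inequality for Two Parties

Alice holds independent standard Gaussian vectors $U=(w_1,\dots,w_M,u)$ in $\mathbb R^n$. Bob independently holds standard Gaussian $N\times n$ matrices $\Xi,\Xi'$, with rows $\xi_j,\xi_j'$. They run a deterministic protocol with transcript $\Pi$. Alice sends at most $b_A\ge1$ bits and Bob at most $b_B\ge1$ bits. Define

$$\mathcal V(S)=\mathbb E\big[\mathbb E[S\mid\Pi,U]^2\big].$$

**Proposition A.3.** *For every fixed unit vector $c\in\mathbb R^N$,*

$$\sum_m\mathcal V(c^\top\Xi w_m)\lesssim b_A+Mb_B,\qquad\mathcal V(c^\top\Xi'u)\lesssim b_A+b_B .\tag{3}$$

*Moreover,*

$$\sum_m\mathcal V(w_m^\top\Xi^\top\Xi'u)\lesssim(b_A+Mb_B)(Nb_A+b_B).\tag{4}$$

*Proof.* **Regular pieces.** Each transcript corresponds to a rectangle $A_\Pi\times B_\Pi$. At most $2^{b_A}$ transcripts are compatible with a given input of Bob. Hence $\mathbb E[1/\gamma(A_\Pi)]\le2^{b_A}$, and similarly $\mathbb E[1/\gamma(B_\Pi)]\le2^{b_B}$.

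Given $\Pi$, decompose both sides by Lemma A.1, draw one piece of each independently, and apply $T$. This gives random regular measures $\nu_A,\nu_B$ with

$$\mathbb E[\nu_A\otimes\nu_B]=\gamma\otimes\gamma.\tag{5}$$

By Markov's inequality and Lemma A.1,

$$I(\nu_A)\le\alpha:=2b_A+Z,\qquad I(\nu_B)\le\beta:=2b_B+Z,$$

for a random $Z\ge0$ with $\mathbb EZ^3\lesssim1$. Write $\mathbb E_A,\mathbb E_B$ for integration against $\nu_A,\nu_B$. Put $\alpha_m=I_{w_m}$, so that $\sum_m\alpha_m\le\alpha$.

Revealing Bob's piece can only increase $\mathcal V$, by Jensen's inequality. Our statistics are multilinear in distinct blocks, so averaging over the noise in $T$ halves each factor. A second use of Jensen's inequality, for Alice's noise, gives

$$\mathcal V(S)\le256\,\mathbb E\,\mathbb E_A(\mathbb E_BS)^2\tag{6}$$

for each statistic $S$ in the proposition.

**First order.** Let $w$ be one of Alice's vectors and $\xi$ one of Bob's rows. Denote their means under the pieces by $\mu_w,\mu_\xi$, and their covariances by $I+K_w$, $I+K_\xi$. The polynomial $\langle ww^\top-I,\xi\xi^\top-I\rangle$ has Gaussian mean zero. So (5) gives

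$$\mathbb E\langle\mu_w\mu_w^\top+K_w,\ \mu_\xi\mu_\xi^\top+K_\xi\rangle=0 .$$

By Lemma A.2(a),

$$\mathbb E(\mu_w^\top\mu_\xi)^2\le\mathbb E\big[|\mu_w|^2+|\mu_\xi|^2+\|K_w\|_F\|K_\xi\|_F\big]\le2\,\mathbb E[I_w+I_\xi].\tag{7}$$

Also $\mathbb E_A(w^\top\mu_\xi)^2\le(\mu_w^\top\mu_\xi)^2+2I_\xi$. After rotating Bob's rows so that $c$ is a coordinate vector, (6) and (7) prove (3).

Let $X=\mathbb E_B\Xi$ and $X'=\mathbb E_B\Xi'$, and put $e_m=X\mu_{w_m}$ and $e'=X'\mu_u$. Summing (7) over rows gives

$$\mathbb E\sum_m|e_m|^2\lesssim Nb_A+Mb_B,\qquad\mathbb E|e'|^2\lesssim Nb_A+b_B .\tag{8}$$

In addition, $\sum_m|e_m|^2$ and $|e'|^2$ are always at most $\alpha\beta$.

**A second mean-zero polynomial.** Fix $m$ and write $w=w_m$. Put $\phi=\mathbb E_A[wu^\top]$ and $\psi=\mathbb E_B[\Xi^\top\Xi']$. For $\Delta\in\mathbb R^{n\times n}$, define

$$W_A(\Delta)=(w^\top\Delta u)^2-|\Delta u|^2-|\Delta^\top w|^2+\|\Delta\|_F^2,$$

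$$W_B(\Delta)=\langle\Delta,\Xi^\top\Xi'\rangle^2-\|\Xi\Delta\|_F^2-\|\Xi'\Delta^\top\|_F^2+N\|\Delta\|_F^2 .$$

The operator $W_A$ has Gaussian mean zero. By (5), $\mathbb E\langle\mathbb E_AW_A,\mathbb E_BW_B\rangle=0$.

Set $K_A(\Delta)=\mathbb E_AW_A(\Delta)-\langle\phi,\Delta\rangle^2$ and $K_B(\Delta)=\mathbb E_BW_B(\Delta)-\langle\psi,\Delta\rangle^2$. The last identity becomes

$$\mathbb E\big[\mathbb E_AW_A(\psi)+K_B(\phi)+\langle K_A,K_B\rangle\big]=0 .$$

Dropping terms of favorable sign, including the variance in $K_B(\phi)$, we obtain

$$\mathbb E\,\mathbb E_A(w^\top\psi u)^2\le\mathbb E[T_1+T_2+T_3],\tag{9}$$

where

$$T_1=\mathbb E_A\big(|\psi u|^2+|\psi^\top w|^2\big),\quad T_2=\mathbb E_B\big(\|\Xi\phi\|_F^2+\|\Xi'\phi^\top\|_F^2\big),\quad T_3=|\langle K_A,K_B\rangle| .$$

We show that each term is at most a constant times

$$\Theta_m=(\alpha_m+\beta)(|e'|^2+N\alpha+\beta)+(\alpha+\beta)|e_m|^2 .$$

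**Bound $T_1$.** We have $\psi=X^\top X'+C_B$, where $C_B=\sum_j\mathrm{Cov}(\xi_j,\xi_j')$ satisfies $\|C_B\|_F^2\le2N\beta$. Thus

$$T_1\le|\psi\mu_u|^2+|\psi^\top\mu_w|^2+4\|\psi\|_F^2\lesssim\beta(|e'|^2+|e_m|^2)+N\alpha\beta+\beta^2\lesssim\Theta_m .$$

**Bound $T_2$.** We have $\phi=\mu_w\mu_u^\top+C_A$, with $\|C_A\|\le1$ and $\|C_A\|_F^2\le2\alpha_m$. Thus

$$T_2\le\|X\phi\|_F^2+\|X'\phi^\top\|_F^2+4N\|\phi\|_F^2\lesssim\alpha|e_m|^2+\alpha_m|e'|^2+\beta+N\alpha_m\alpha\lesssim\Theta_m .$$

**Bound $T_3$.** The form $K_A$ is the form $K$ of Lemma A.2 for the blocks $w,u$. Let $J\Delta$ be the block diagonal matrix with $N$ copies of $\Delta$, so that $\|J\|^2=N$. Then $K_B=J^\top KJ$, with $K$ the form for the blocks $\Xi,\Xi'$. Let $R_A,R_B$ be the dominating operators from Lemma A.2. By (2),

$$T_3\le\langle R_A,J^\top R_BJ\rangle .$$

First consider the nine pairings that involve neither $H_A$ nor $H_B$. For symmetric $E\in\mathbb R^{n\times n}$ and symmetric $F\in\mathbb R^{Nn\times Nn}$ with blocks $F_{jl}$, let $[E,F]$ be the $N\times N$ matrix with entries $\langle E,F_{jl}\rangle$. Direct expansion gives

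$$\langle E\otimes E',J^\top(F\otimes F')J\rangle=\langle[E,F],[E',F']\rangle .$$

Each of $E,E',F,F'$ is either the outer product of a mean or a matrix $\Gamma$. The Frobenius norms of the brackets obey these bounds, up to constants:

| Alice's factor, Bob's factor | Left bracket | Right bracket |
|---|---|---|
| mean, mean | $\lvert e_m\rvert^2$ | $\lvert e'\rvert^2$ |
| mean, $\Gamma$ | $\sqrt N\alpha_m$ | $\sqrt N\alpha$ |
| $\Gamma$, mean | $\beta$ | $\beta$ |
| $\Gamma$, $\Gamma$ | $\sqrt{\alpha_m\beta}$ | $\sqrt{\alpha\beta}$ |

To verify the left column, note that the first bracket is $e_me_m^\top$. The second is an $N\times N$ matrix of operator norm at most $|\mu_w|^2\|\Gamma_B\|$. The third is $X\Gamma_AX^\top$. The fourth is bounded by $\|\Gamma_A\|_F\|\Gamma_B\|_F$. The right column is symmetric.

Neither $R_A$ nor $R_B$ has a term with two mean factors. So if one bracket comes from the first row of the table, the other comes from the last row. The nine pairings therefore total at most a constant times

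$$|e_m|^2\sqrt{\alpha\beta}+|e'|^2\sqrt{\alpha_m\beta}+(\sqrt N\alpha_m+\beta)(\sqrt N\alpha+\beta)\lesssim\Theta_m .$$

It remains to treat $H_A$ and $H_B$. Since $\|R_A\|_F\lesssim\alpha\sqrt{\alpha_m}$,

$$\langle R_A,J^\top H_BJ\rangle\lesssim N\alpha\sqrt{\alpha_m\beta}\lesssim\Theta_m .$$

The two mean terms of $J^\top R_BJ$ are the forms $\Gamma_B'$ and $\Gamma_B$ composed with $\Delta\mapsto X\Delta$ and $\Delta\mapsto X'\Delta^\top$. These maps have norm at most $\sqrt\beta$. Hence $\|J^\top R_BJ\|_F\lesssim\beta^{3/2}+N\beta$, and

$$\langle H_A,J^\top R_BJ\rangle\lesssim\sqrt{\alpha_m}\,(\beta^{3/2}+N\beta)\lesssim\Theta_m .$$

**Summing over queries.** We have

$$\sum_m\Theta_m\le(\alpha+M\beta)(|e'|^2+N\alpha+\beta)+(\alpha+\beta)\sum_m|e_m|^2 .$$

In the coefficients of $|e'|^2$ and $\sum_m|e_m|^2$, substitute $\alpha=2b_A+Z$ and $\beta=2b_B+Z$. The deterministic parts are handled by (8). The parts containing $Z$ contribute $O(M\,\mathbb E[Z\alpha\beta])=O(Mb_Ab_B)$. Altogether,

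$$\mathbb E\sum_m\Theta_m\lesssim(b_A+Mb_B)(Nb_A+b_B).$$

With (6) and (9), this proves (4). ∎

### A.3 Proof of Theorem 1

Let $n=\lfloor(d-1)/3\rfloor$. We may assume $M\le n/2$. Otherwise apply the argument to every subset of $\lfloor n/2\rfloor$ queries and average. This changes $b_M+N$ by at most a constant factor, since $b_\downarrow\le d$. The prior below does not depend on the subset.

**The hard instances.** Split a question into blocks $(x,z,z')\in\mathbb R^n\times\mathbb R^{n+1}\times\mathbb R^n$. Any remaining coordinates are independent standard Gaussians with coefficient zero.

Independently of the queries, draw a standard Gaussian matrix $G\in\mathbb R^{(n+1)\times n}$, a standard Gaussian $u\in\mathbb R^n$, and a uniform unit vector $g\in\mathbb R^{n+1}$. Put

$$\lambda=\frac1{100\sqrt n},\qquad\rho=\frac1{1+\lambda^2|u|^2},\qquad k=1-\rho,\qquad\theta=(k\lambda G^\top g,\ -kg,\ \rho\lambda u).$$

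Each demonstration is generated from independent standard Gaussians $x,\zeta,\zeta',y$. We always set $z=\lambda Gx+\zeta$. There are two types of client:

- **Type 1:** $z'=\lambda(y+g^\top\zeta)u+\zeta'$, and the answer is $a=y$.
- **Type 2:** $z'=\zeta'$, and the answer is $a=\rho\lambda u^\top\zeta'-kg^\top\zeta+\sigma_iy$.

Client $i$ has type 1 if $(b_\downarrow+N+b_\uparrow/N)/d\le\sigma_i^{-2}$, and type 2 otherwise.

Both types have regression vector $\theta$. For type 2, substitute $\zeta=z-\lambda Gx$. For type 1, the question determines $x$, $\zeta$ and $\lambda yu+\zeta'$. Hence

$$\mathbb E[y\mid x,z,z']=\rho\lambda u^\top\big(z'-\lambda(g^\top\zeta)u\big)=\theta^\top(x,z,z'),$$

and the residual variance is $\rho\le1\le\sigma_i^2$.

The joint law of a demonstration is a nondegenerate centered Gaussian. Only one block of its covariance, and the transpose of that block, depends on $g$:

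$$\mathrm{Cov}(z,z')=\lambda gu^\top\ \ \text{(type 1)},\qquad\mathrm{Cov}(z,a)=-kg\ \ \text{(type 2)}.\tag{10}$$

Let $\mathcal E$ be the event that $\|G\|\le3\sqrt n$, $\|G\|_F^2\ge n^2/2$ and $n/2\le|u|^2\le2n$. For $d\ge d_0$ it has probability at least $1/2$. On $\mathcal E$ we have $|\theta|\le1$, $k\gtrsim1$ and

$$\|\Lambda_i-I\|\le\lambda\|G\|+\lambda^2\|G\|^2+\lambda|u|+2\lambda^2|u|^2\le1/20 .$$

It therefore suffices to bound below

$$\bar R=\frac1M\sum_m\mathbb E\big[\mathbf 1_{\mathcal E}(\hat a_m-\theta^\top q_m)^2\big].$$

**Van Trees' inequality.** Let $q_m^{(1)},q_m^{(2)}$ be the first two blocks of $q_m$. Apply Gram–Schmidt to the $q_m^{(1)}$, obtaining orthonormal columns $F=(f_1,\dots,f_M)$. With $P_g=I-gg^\top$, put

$$w_m=P_gGf_m,\qquad W=(w_1,\dots,w_M).$$

As a function of $g$, $w_m$ is a tangent field on the sphere, with divergence $-n\,g^\top Gf_m$. Write $\partial_m$ for differentiation along it.

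Fix $G$, $u$, the queries and all protocol coins. Let $p_g(\pi)$ be the probability of the full transcript $\pi$, and let $\dot\ell_m=\partial_m\log p_g(\Pi)$. Apply the divergence theorem to $(\hat a_m(\pi)-\theta^\top q_m)\,p_g(\pi)\,w_m$ and sum over $\pi$. Then multiply by $\mathbf 1_{\mathcal E}$ and average over the fixed variables. This gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\partial_m(\theta^\top q_m)\big]=\mathbb E\big[\mathbf 1_{\mathcal E}(\hat a_m-\theta^\top q_m)(\dot\ell_m-n\,g^\top Gf_m)\big].\tag{11}$$

On the left, $\partial_m(\theta^\top q_m)=k(\lambda Gq_m^{(1)}-q_m^{(2)})^\top w_m$. The term with $q_m^{(2)}$ has mean zero. The Gaussian QR decomposition gives $\mathbb E[q_m^{(1)}\mid F]=c_mf_m$, where $c_m=\mathbb E\chi_{n-m+1}\gtrsim\sqrt n$. Also $\mathbb E[|w_m|^2\mid G,u]=\|G\|_F^2/(n+1)$. So the left side of (11) is $\gtrsim n$.

Average (11) over $m$ and apply Cauchy–Schwarz. Since $\mathbb E(g^\top Gf_m)^2=1$,

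$$\bar R\gtrsim\frac{n^2}{n^2+\frac1M\sum_m\mathbb E\dot\ell_m^2}.\tag{12}$$

From here on, expectations are under the untruncated prior.

**Separating the clients.** Let $B_i(\pi)$ be the set of datasets of client $i$ that are consistent with the bits on its link. For transcripts consistent with the server's strategy,

$$p_g(\pi)=\prod_iP^i_g(B_i(\pi)).$$

Thus $\dot\ell_m=\sum_i\dot\ell_{i,m}$, where $\dot\ell_{i,m}=\partial_m\log P_g^i(B_i)$. These products still sum to one if each client has its own parameter $g_i$. Differentiating that identity in two different $g_i$ shows that the $\dot\ell_{i,m}$ are orthogonal. Hence

$$\mathbb E\dot\ell_m^2=\sum_i\mathbb E\dot\ell_{i,m}^2 .\tag{13}$$

**Representing one client's score.** Fix $i$ and $g$, and identify $g^\perp$ with $\mathbb R^n$. Split the noise in each demonstration $j$ of this client as

$$P_g\zeta_j=(\xi_j^\circ+\xi_j)/\sqrt2,\qquad\zeta_j'=(\xi_j'^\circ+\xi_j')/\sqrt2,$$

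using independent standard Gaussians. Let $\Xi,\Xi'$ have rows $\xi_j,\xi_j'$.

For type 1, keep $g$ fixed and give each pair $(\xi_j,\xi'_j)$ cross-covariance $2t\lambda w_mu^\top$. By (10), this changes the covariance of the data to first order exactly as moving $g$ by $tw_m$ does. For type 2, cross-covariance $-\sqrt2\,tk\,w_m/\sigma_i$ between $\xi_j$ and $y_j$ has the same effect.

Differentiating these Gaussian densities at $t=0$ gives $\partial_mP^i_g(B)=\mathbb E[\mathbf 1_BS_m]$ for every set $B$ of datasets, where

$$S_m=2\lambda\,w_m^\top\Xi^\top\Xi'u\ \ \text{(type 1)},\qquad S_m=-\frac{\sqrt2k}{\sigma_i}\,\mathbf y^\top\Xi w_m\ \ \text{(type 2)},$$

and $\mathbf y=(y_j)_{j\le N}$. Therefore $\dot\ell_{i,m}$ is the conditional expectation of $S_m$ given the parameters, queries, coins, other clients' generating variables and the transcript $\Pi_i$ of link $i$. By Jensen's inequality, we may condition on more when bounding its second moment.

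**Reduction to two parties.** Given $g$ and the queries, $W$ is standard Gaussian and independent of $G-WF^\top$. Let $\mathcal S$ be the $\sigma$-field generated by the following:

- $g$, the queries, all coins, $G-WF^\top$, and the other clients' generating variables;
- client $i$'s variables $x_j$, $y_j$, $g^\top\zeta_j$ and its unused coordinates;
- the vectors $\lambda WF^\top x_j+\xi_j^\circ/\sqrt2$;
- for type 1, the vectors $\lambda(y_j+g^\top\zeta_j)u+\xi_j'^\circ/\sqrt2$;
- for type 2, the vector $u$ and all $\zeta_j'$.

Given $\mathcal S$, client $i$'s data are a function of $(\Xi,\Xi')$. The data of all other clients are functions of $(W,u)$. These two inputs are conditionally independent. So link $i$ carries a deterministic two-party protocol, in which Alice simulates the server and all other clients. Take $b_A=b_\downarrow+1$ and $b_B=b_\uparrow+1$.

Gaussian conditioning gives

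$$W=\bar W+\tilde W\Sigma^{1/2},\qquad\Sigma=\Big(I_M+2\lambda^2\sum_jF^\top x_jx_j^\top F\Big)^{-1}.$$

For type 1 it also gives

$$u=\bar u+\varsigma\tilde u,\qquad\varsigma^2=\Big(1+2\lambda^2\sum_j(y_j+g^\top\zeta_j)^2\Big)^{-1}.$$

Here $\bar W,\bar u$ are $\mathcal S$-measurable, while $\tilde W,\tilde u$ are independent standard Gaussians. Moreover,

$$\mathbb E\|\bar W\|_F^2=n\,\mathbb E\,\mathrm{tr}(I-\Sigma)\le MN,\qquad\mathbb E|\bar u|^2=n\,\mathbb E(1-\varsigma^2)\le N .$$

Given $g$ and the queries, $\bar W$ and $\bar u$ are independent, and the same two bounds hold.

**Bound for type 1.** Expand the vector $W^\top\Xi^\top\Xi'u\in\mathbb R^M$ into four terms. The factors $\Sigma^{1/2}$ and $\varsigma$ are contractions and can be dropped. We bound the expected squared norm of each term's conditional expectation given $(\mathcal S,W,u,\Pi_i)$.

- For $(\tilde W,\tilde u)$, (4) gives $O((b_A+Mb_B)(Nb_A+b_B))$.
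- For $(\bar W,\tilde u)$, condition also on $\Xi$ and apply (3) in each direction $\Xi\bar w_m$. This gives $O(N\,\mathbb E\|\bar W\|_F^2\,(b_A+b_B))=O(MN^2(b_A+b_B))$.
- For $(\tilde W,\bar u)$, condition also on $\Xi'$ and apply (3). This gives $O(N^2(b_A+Mb_B))$.
- For $(\bar W,\bar u)$, the unconditional second moment is $N\,\mathbb E[\|\bar W\|_F^2|\bar u|^2]\le MN^3$.

Each is $O((b_\downarrow+Mb_\uparrow+MN)(Nb_\downarrow+N^2+b_\uparrow))$. Since $\lambda^2\asymp1/d$,

$$\frac1M\sum_m\mathbb E\dot\ell_{i,m}^2\lesssim N(b_M+N)\,\frac{b_\downarrow+N+b_\uparrow/N}{d}.$$

**Bound for type 2.** Here $\mathbf y$ is $\mathcal S$-measurable and $k\le1$. Apply (3) in the direction of $\mathbf y$ to the $\tilde W$ term. Bound the $\bar W$ term by its second moment. This gives

$$\frac1M\sum_m\mathbb E\dot\ell_{i,m}^2\lesssim\frac{N(b_A+Mb_B+MN)}{M\sigma_i^2}\lesssim\frac{N(b_M+N)}{\sigma_i^2}.$$

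By the choice of types, each client obeys the smaller of the two bounds. Substituting in (13) and (12) proves the theorem. If the $\sigma_i$ are equal, all clients have the same type and are identical. ∎

### A.4 Proof of Theorem 2

**Sketch moments.** Integrating over the threshold gives

$$\mathbb E\mathsf Q_\tau(A)=A,\qquad\mathbb E\mathsf Q_\tau(A)^2=\pi\Big(\tau|A|+\frac{|A|^3}{3\tau}\Big)\lesssim\tau^2+\frac{|A|^3}{\tau},\tag{14}$$

and $\mathbb E\mathsf Q_1(A)^4\lesssim1+|A|^7$. In particular, all sketches are unbiased.

An average of $b$ centered i.i.d. variables has $L^4$ norm at most $2/\sqrt b$ times that of one variable. So for $|x|\le1$, $b\le d$ and any unit vector $c$, the sketch $\tilde x=\mathsf S_{b,1}(x)$ satisfies

$$\|c^\top(\tilde x-x)\|_4\lesssim1/\sqrt b,\qquad\big\||\tilde x|\big\|_4\lesssim\sqrt{d/b}.\tag{15}$$

The second bound follows by summing the first over coordinates.

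Conditionally on $\tilde x$, the vector $h_i(x)$ is an average of $N$ products of Gaussians. Hence, conditionally,

$$\big\|c^\top\big(h_i(x)-\Lambda_i(\theta+\tilde x)\big)\big\|_4\lesssim\frac{\sigma_i+|\theta+\tilde x|}{\sqrt N}.\tag{16}$$

Since $N\le d$, (15) and (16) give $\||h_i(x)|\|_4\lesssim\tau_i$. By (14),

$$\mathbb E\hat h_i(x)=\Lambda_i(\theta+x),\qquad\mathbb E|\hat h_i(x)|^2\lesssim\frac d{b_\uparrow}\tau_i^2 .$$

Choose $C_0$ so that this second moment is at most $V_i$, both for these replies and for the modified replies of Algorithm 2.

**Part (a).** The batches and the numbers $r_k$ are deterministic. Since $1/V_i\le1/4$ and $r_k\le1$, we have $J_k\le1/(2r_k)$. So the step $\eta=r_kJ_k/4$ is at most $1/8$.

Given the past, the weighted reply has mean $\bar\Lambda(\theta-\theta_k)$, for some $\frac12I\preceq\bar\Lambda\preceq2I$. Its total variance is at most $1/J_k$. Projection does not increase the distance to $\theta$. If $\mathbb E|\theta_k-\theta|^2\le r_k$, then

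$$\mathbb E|\theta_{k+1}-\theta|^2\le(1-\eta+4\eta^2)r_k+\frac{\eta^2}{J_k}\le r_k\Big(1-\frac{r_kJ_k}{16}\Big)=r_{k+1}.$$

Since $1/r_{k+1}\ge1/r_k+J_k/16$, the final error is at most $(1+\frac1{16}\sum_i1/V_i)^{-1}$. The estimate is independent of the queries, so this error equals $R_M$.

Every batch except possibly the last reduces $r_k$ by a factor of at most $63/64$, and has $1/(4r_k)\le J_k\le L$. There are therefore $O(\log 2L)$ rounds.

**Part (b).** Here $b_\downarrow\ge2$ and $M\le d$. Put $\delta=V/L$, where $V$ is the common uncertainty. Since $V\lesssim\sigma^2d^3$, we have $\delta\lesssim d^{-2}$.

The modified reply at $x$ has mean $\Lambda(x_m^\star-x)$, and $|x_m^\star|\le1$. The proof of part (a) therefore applies to both estimates:

$$\mathbb E|\hat\theta-\theta|^2\lesssim\delta,\qquad\mathbb E\big[|\hat x_m-x_m^\star|^2\mid q_m\big]\lesssim M\delta .$$

Moreover, $\hat\theta$ is independent of $(q_m,\hat x_m)$.

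Condition on these quantities. The number $A=\tilde x_m^\top h_i(-\hat\theta)$ has mean $\hat x_m^\top\Lambda(\theta-\hat\theta)$. Since $q_m=2|q_m|\Lambda x_m^\star$, the conditional bias of the final answer is

$$2|q_m|(\hat x_m-x_m^\star)^\top\Lambda(\theta-\hat\theta).$$

Its mean square is $O(dM\delta^2)=O(M\delta/d)$.

For the variance, let $\tilde y$ be the sketch of $-\hat\theta$, and write

$$A-\mathbb EA=\big(A-\tilde x_m^\top\Lambda(\theta+\tilde y)\big)+(\tilde x_m-\hat x_m)^\top\Lambda(\theta+\tilde y)+\hat x_m^\top\Lambda(\tilde y+\hat\theta).$$

The two sketches are conditionally independent. By (15) and (16), the three terms have $L^4$ norms $O(\tau')$, $O(\sqrt d/b_\downarrow)$ and $O(1/\sqrt{b_\downarrow})$. All three are $O(\tau')$, because $N,b_\downarrow\le d$.

Also $\tau'^2\ge1/d$. Averaging over $\hat\theta$ therefore gives

$$\mathbb E[|A|^3\mid q_m]\lesssim\tau'^3+\delta\lesssim\tau'^3 .$$

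By (14), each reply has second moment $O(\tau'^2)$. The replies are conditionally independent, and $\mathbb E|q_m|^2=d$. The variance of the final answer is thus at most a constant times

$$\frac{dM\tau'^2}{L}=\frac d{LN}\cdot\frac{Md}{b_\downarrow}\Big(\sigma^2+\frac d{b_\downarrow}\Big)\asymp M\delta\,\frac{b_\uparrow}{b_\downarrow}.$$

This dominates the squared bias, since $b_\uparrow/b_\downarrow\ge1/d$. All groups of the first stage run in parallel, and the correction takes one more round. ∎

**Known covariance.** Suppose every $\Lambda_i=I$ and $N\le d$. Client $i$ applies $\mathsf Q_\tau$, with $\tau=\sigma_i\sqrt{d/N}$, to $q_m^\top\frac1N\sum_jq_j^ia_j^i$. Given $q_m$, these replies are independent and unbiased. By (14) and (16) with $\tilde x=0$, their second moments are $O(\sigma_i^2d/N)$. Averaging with weights proportional to $\sigma_i^{-2}$ gives the risk stated in Section 4.3.
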